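# Conditioning sparse dictionaries for online learning with kernels: the power and the limits of pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online kernel machine keeps a dictionary that should approximate every past sample within a tolerance $\delta$ and have a well-conditioned Gram matrix. With all samples at hand one can have both, with a condition number polynomial in $1/\delta$ and in the dictionary size $m$. We show that this is impossible online. For $\delta=1/m$, every deterministic sparsification criterion, whatever its memory and pruning strategy, is driven by some stream to a condition number $\exp(\Omega(m^{2/5}))$. Pruning nevertheless helps. A criterion with two thresholds, which stores only its dictionary, reduces the worst case from $\exp(\Theta(m\log(1/\delta)))$ to $\mathrm{poly}(m/\delta)\exp(O(\sqrt{m\log(1/\delta)}))$ for every bounded kernel. This exponent is optimal, up to a factor $\sqrt{\log m}$, among criteria that prune the most redundant atom.

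## I. Introduction

A kernel machine that learns from a stream cannot keep one parameter per sample. It retains a dictionary of samples, called atoms, and expresses the other samples through them. The dictionary must be accurate, so that the discarded samples remain represented. It should also be well conditioned, since the learning algorithm inverts its Gram matrix and passes between functions and their coefficients.

The usual criteria admit a sample according to its distance [3], its approximation error [4], [5] or its coherence [6]. They are often combined with the pruning of old atoms [4], [7], [8]. Honeine studied their accuracy in [2]. In [1], he bounded the eigenvalues of the Gram matrix in terms of the associated sparsity measures, in order to obtain a well-posed problem and a quasi-isometry between coefficients and features.

Those bounds take the sparsity measure as given. They leave open whether an online criterion can maintain a good measure while remaining accurate. The approximation criterion cannot, because it compares each atom only with older ones. As in Kahan's example [9], its Gram matrix can be exponentially ill conditioned. In the batch setting, rank-revealing factorizations cure this defect by exchanging atoms [10]. Online, a discarded sample is no longer available for an exchange.

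Later work does not settle the question. The results of [11], [12] control the size and accuracy of a dictionary, but not its smallest eigenvalue. Bounds based on the separation of the samples [13], [14] depend on the kernel and on the input dimension. The online volume maximization of [15] may bring back vectors from a separate store. We know of no earlier subexponential guarantee for general kernels, and of no lower bound that covers all pruning strategies.

This paper provides both. We introduce a two-threshold criterion (*cf.* Section III) and prove its subexponential guarantee (*cf.* Section IV-A). We determine the trade-off between conditioning and the number of removals (*cf.* Section IV-B). The main result is that no criterion has a polynomial, or even quasi-polynomial, condition number (*cf.* Section IV-C). Consequences for the quasi-isometry follow (*cf.* Section V). Table I summarizes the results.

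| Selection | Necessary | Sufficient | Section |
|---|---|---|---|
| Batch (known) | $\Lambda$ | $\Lambda$ | II-C |
| Online, at most $R$ removals | $m\Lambda/(R+1)$ | $m\Lambda/(R+1)$ | IV-B |
| Online, greedy pruning | $\sqrt{m\Lambda/\log m}$ | $\sqrt{m\Lambda}$ | IV-A, IV-C |
| Online, any criterion | $(m/\log m)^{2/5}\Lambda^{3/5}$ | $\sqrt{m\Lambda}$ | IV-A, IV-C |

*Table I. Worst-case order of the logarithm of the condition number, with $\Lambda=\log(1/\delta)$, for $e^{-m}\le\delta\le 1/m$ and $R\le\min\{\sqrt{m\Lambda},\,m/4-1\}$.*

## II. Online sparsification and the approximation measure

### Notation

Let $\kappa$ be a reproducing kernel with $\kappa(x,x)\le1$. We identify the sample $x_t$ with $\varphi_t=\kappa(x_t,\cdot)$. For a dictionary $\mathcal D$, we write $\Phi v$ for the combination of its atoms with coefficients $v$, and $K=\Phi^*\Phi$ for its Gram matrix. The orthogonal projection onto a subspace $S$ is $P_S$. Logarithms are natural, and $0<\delta<1$.

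### A. Sparsification criteria

**Definition 1.** A *criterion* is a deterministic rule that starts from $\mathcal D_0=\emptyset$ and, on receiving $\varphi_t$, chooses $\mathcal D_t\subset\mathcal D_{t-1}\cup\{\varphi_t\}$. It is *$\delta$-accurate* if, on every stream,
$$\operatorname{dist}(\varphi_s,\operatorname{span}\mathcal D_t)\le\delta\qquad\text{for all } s\le t .$$

The choice may depend on the whole past and on unlimited computation. The only restriction is that an abandoned sample is not recalled.

### B. The approximation measure

The approximation measure of [1] is the least distance from an atom to the span of the others. By rescaling,
$$\mu(\mathcal D)=\min_i\min_{v:\,v_i=1}\|\Phi v\|=\min_{\|v\|_\infty=1}\|\Phi v\|. \tag{1}$$
We set $\mu(\emptyset)=\infty$. Comparing $\|v\|_\infty$ with $\|v\|_2$ gives
$$\mu(\mathcal D)^2/|\mathcal D|\le\lambda_{\min}(K)\le\mu(\mathcal D)^2. \tag{2}$$
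The stronger bound $\lambda_{\min}\ge\mu^2$ stated in [1, Theorem 3] does not hold in general. Two unit atoms with inner product $\gamma\in(0,1)$ have $\lambda_{\min}=1-\gamma$ and $\mu^2=1-\gamma^2$. We use only (2).

**Definition 2.** A criterion *prunes greedily* if every atom that it removes has $|v_i|=1$ for a minimizer $v$ of the last expression in (1), computed on the current atoms together with the newly admitted one.

Such a criterion removes a most redundant atom, in the spirit of [7]. Its admission test and the timing of its removals are unrestricted.

### C. The batch benchmark

Given finitely many samples, choose $\mathcal D$ to maximize $\det(K)/\delta^{2|\mathcal D|}$. Adding a sample multiplies $\det K$ by its squared distance to the span. Since no addition improves the objective, every sample is within $\delta$ of the span. Since no removal improves it, $\mu(\mathcal D)\ge\delta$. This is the classical maximal-volume argument underlying [10]. It gives $\operatorname{cond}(K)\le|\mathcal D|^2/\delta^2$.

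## III. The two-threshold criterion

Let $\epsilon=\delta/2$ and $0<\eta\le\epsilon/2$. Let $j$ count the removals made so far. A new sample $\varphi$ is treated in two steps.

- **Admission.** Add $\varphi$ to the dictionary if
$$\min_a\ \|\varphi-\Phi a\|^2+\eta^2\|a\|^2>\epsilon^2, \tag{3}$$
and discard it otherwise.
- **Pruning.** While $\mu(\mathcal D)\le\eta\,3^{-j-1}$, take a minimizer $v$ of (1) with $v_i=1=\|v\|_\infty$, remove atom $i$, and increment $j$.

The left side of (3) equals $\|\varphi\|^2-k^\top(K+\eta^2I)^{-1}k$, where $k=\Phi^*\varphi$. This is the predictive variance familiar from [4], [16]. What matters here is the gap between the two steps. A discarded sample has coefficients at most $\epsilon/\eta$, while an atom is pruned only when it is redundant far below the scale $\eta$.

If $K$ is nonsingular, $v$ is proportional to the column of $K^{-1}$ with the largest diagonal entry. Otherwise it is the null vector created by the last admission. In exact arithmetic, each sample and each removal costs $O(|\mathcal D|^2)$ operations. No discarded sample is stored.

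## IV. An eigenvalue analysis

### A. Lower bounds for the two-threshold criterion

The proof combines two classical devices: Wilkinson's doubling bound for partial pivoting [17], and a regularized determinant as in [18].

**Theorem 3.** *The two-threshold criterion is $\delta$-accurate. Let $m\ge2$, $\rho>0$ and $\eta=\epsilon e^{-\rho}/\sqrt{m+2}$. As long as the dictionaries $\mathcal D_t$ have at most $m$ atoms, the number $R$ of removals and the approximation measure satisfy*
$$R\le\frac{m\log(3/\delta)}{\rho},\qquad \mu(\mathcal D_t)\ge\frac{\delta\,e^{-\rho}\,3^{-R}}{6\sqrt{m+2}} . \tag{4}$$
*In particular, the choice $\rho=\sqrt{m\log(3/\delta)}$ gives*
$$\lambda_{\min}(K)\ge\frac{\delta^2}{36\,m(m+2)}\exp\!\Big(-4.2\sqrt{m\log(3/\delta)}\Big). \tag{5}$$

*Proof.* We claim that, after $j$ removals, every past sample can be written as $\Phi c+e$ with
$$\|c\|_\infty\le2^j\frac{\epsilon}{\eta},\qquad \|e\|\le\epsilon+\epsilon\sum_{l=1}^{j}2^{l-1}3^{-l}\le\delta .$$
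A newly discarded sample satisfies this because (3) fails. A newly admitted one does because $1\le\epsilon/\eta$. When atom $i$ is removed, replace $c$ by $c-c_iv$ and $e$ by $e+c_i\Phi v$. The $i$-th coefficient vanishes, $\|c\|_\infty$ at most doubles, and $\|e\|$ grows by at most $\epsilon\,2^j3^{-j-1}$. This proves the claim, and hence accuracy.

Now follow $\det(K+\eta^2I)$, which starts at $1$. An admission multiplies it by $\eta^2$ plus the left side of (3), hence by more than $\epsilon^2$. A removal takes place among at most $m+1$ atoms, and divides it by
$$\min_{u:\,u_i=1}u^\top(K+\eta^2I)u\le v^\top(K+\eta^2I)v\le(m+2)\eta^2=\epsilon^2e^{-2\rho}.$$
If $|\mathcal D_t|=n$, there have been $n+R$ admissions. Hadamard's inequality then gives
$$\epsilon^{2n}e^{2\rho R}\le\det(K+\eta^2I)\le2^n .$$
Thus $e^{2\rho R}\le(8/\delta^2)^m$, which yields the first bound in (4). The second is the stopping condition of the pruning step. Finally, (5) follows from (2) and $1+\log3<2.1$. ∎

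The atoms are linearly independent after each step, so the size assumption holds for every stream of dimension at most $m$.

Approximate low dimension also suffices. Suppose that the samples lie within $\delta/6$ of a subspace of dimension $r\ge1$, and that $n=|\mathcal D_t|\ge2r$. Each atom passed the test (3) against a set containing all older surviving atoms, so $\det(K+\eta^2I)\ge\epsilon^{2n}$. The $r$ largest eigenvalues of this matrix have mean at most $2n/r$. The others have mean at most $2\epsilon^2/9+\eta^2\le\epsilon^2/2$. The arithmetic-geometric mean inequality gives $2^{n/r}\le16n/(r\delta^2)$. Hence $n=O(r\log(3/\delta))$, whatever the length of the stream.

### B. Upper bounds for criteria with few removals

**Theorem 4.** *Let $\delta\le1/9$ and $0\le R\le m/4-1$. For every $\delta$-accurate criterion that makes at most $R$ removals, some stream of unit vectors in $\mathbb R^m$ produces*
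$$\log\frac1{\mu(\mathcal D_t)}\ge\frac{m\log(1/\delta)}{4(R+1)} .$$
*If $R\le\sqrt{m\log(1/\delta)}$, the two-threshold criterion matches this bound up to a constant factor.*

*Proof.* Let $n=\lfloor m/(R+1)\rfloor$ and $c=\sqrt{1-4\delta^2}$. Take $R+1$ mutually orthogonal subspaces of dimension $n$. In each of them, with orthonormal basis $f_1,\dots,f_n$, present $f_1$ and then $cf_{k-1}-2\delta f_k$ for $k=2,\dots,n$.

Each sample is at distance at least $2\delta$ from the span of all earlier ones, so it must be admitted. One of the $R+1$ chains therefore survives intact. With $\tau=2\delta/c\le\delta^{1/2}$, its last $n-1$ atoms span the vector $f_1-\tau^{n-1}f_n$. Hence $\mu\le\tau^{n-1}$, and $n-1\ge m/(2(R+1))$ gives the bound.

For the converse, take $\rho=2m\log(3/\delta)/(R+1)$ in (4). There are at most $\lfloor(R+1)/2\rfloor\le R$ removals, and $\log(1/\mu)=O(\rho)$. ∎

### C. Upper bounds for all criteria

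With unlimited removals, these chains are easily cut. The main result shows that an obstruction remains.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $m\ge4$ and $\delta\le1/m$. For every $\delta$-accurate criterion, some finite stream of unit vectors in $\mathbb R^m$ produces*
$$\mu(\mathcal D_t)\le\exp\!\Big(-c\,(m/\log m)^{2/5}\log^{3/5}(1/\delta)\Big). \tag{6}$$
*If the criterion prunes greedily, some such stream produces*
$$\mu(\mathcal D_t)\le\exp\!\Big(-c\sqrt{m\log(1/\delta)/\log m}\Big). \tag{7}$$

The stream builds many near dependencies at once, one level at a time. Between levels, it presents random samples from the current span, so that atoms can only be exchanged and never simply dropped. If few old atoms are exchanged, a near dependency survives through all levels. If many are exchanged, the incoming samples form an ill-conditioned random triangular system. This last phenomenon is known for matrices with independent entries [19], and related growth occurs under randomized pivoting [20]. Here it must hold against every choice that the criterion can make.

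#### Parameters

Let $\Lambda=\log(1/\delta)$. The number of levels is
$$h=\Big\lfloor\Big(\frac{m}{1.3\cdot10^6\,\Lambda\log m}\Big)^{2/5}\Big\rfloor\ \text{ for (6)},\qquad h=\Big\lfloor\Big(\frac{m}{2\cdot10^4\,\Lambda\log m}\Big)^{1/2}\Big\rfloor\ \text{ for (7)}.$$

If $h<20$, the exponent to be proved is $O(\Lambda)$. Two unit vectors whose angle has sine $2\delta$ must both be kept, and they give $\mu=2\delta\le\delta^{1/2}$. We may therefore assume $h\ge20$, which forces $m>3^{10}$. Put
$$\theta=3\delta\sqrt m,\qquad L=h\Lambda/4,\qquad B=25000\,L\log m .$$
For (6), let $d$ be the least multiple of $8$ that is at least $200B\sqrt h$. For (7), let $d=\lceil3B\rceil+1$. In both cases
$$hd\le m,\qquad L\ge5\log m,\qquad \delta\le\theta\le3\delta^{1/2},\qquad \theta^2\le9/m .$$

Since $L$ has the required order, it suffices to contradict the assumption that $\mu(\mathcal D_t)\ge e^{-L}$ at all instants of all streams. We make this assumption until the end of the proof.

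#### The stream

Fix mutually orthogonal $d$-dimensional subspaces $H_1,\dots,H_h$ of $\mathbb R^m$. The bookkeeping takes place in an auxiliary space $E=\mathbb R^{hd}$. Start with $S_0=\{0\}$. Round $k=1,\dots,h$ has two parts.

*Chain atoms.* Let $T_k=S_{k-1}\oplus F_k$, where $F_k$ is spanned by unused coordinate vectors of $E$. For (6), choose $F_k$ so that $\dim T_k=d$. For (7), take $\dim F_1=d$ and $F_k=\{0\}$ afterwards. Draw a uniformly random orthonormal basis $(b_{k,i})_i$ of $T_k$, and fix a linear isometry $\iota_k:T_k\to H_k$. Present, after normalization, the vectors
$$z_{k,i}=\theta\,\iota_kb_{k,i}-\iota_{k-1}P_{S_{k-1}}b_{k,i},$$
where the second term is zero for $k=1$. These are the *chain atoms of level $k$*. Their norms lie between $\theta$ and $\sqrt2$.

*Probes.* Set $V=T_k$. Draw a uniformly random orthonormal basis of $V$, and present its images under $\iota_k$, called *probes*, one at a time. If all are discarded, set $S_k=V$ and end the round. If a probe is kept and the chain atom $z_{a,i}$ is removed, we speak of a *swap* and say that $b_{a,i}$ is *killed*. In that case, replace $V$ by $V\cap b_{a,i}^\perp$ and start again with a new basis of $V$.

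Lemma 6 will show that no other response is possible. Write $U_k=F_1\oplus\dots\oplus F_k$. During round $k$, the space $V$ is the orthogonal complement in $U_k$ of the vectors killed so far.

Let $v\in V$ and $v_a=P_{U_a}v$, with $v_0=0$. The vectors killed in rounds up to $a$ lie in $U_a$, so $v_a\in S_a$ for $a<k$. It follows that, for $a\le k$,
$$\sum_i\langle v,b_{a,i}\rangle z_{a,i}=\theta\iota_av_a-\iota_{a-1}v_{a-1}.$$
Multiplying by $\theta^{a-1}$ and summing gives
$$\theta^k\iota_kv=\sum_{a\le k}\sum_i\theta^{a-1}\langle v,b_{a,i}\rangle\,z_{a,i}. \tag{8}$$
Removed chain atoms have coefficient zero in (8).

**Lemma 6.** *At every instant, the dictionary is a basis of the span of the past samples. Each chain atom is admitted without any removal. Each probe is either discarded, or swapped with a chain atom whose coefficient in (8) is nonzero.*

*Proof.* We argue by induction on time. The atoms are independent since $\mu>0$. Suppose that a unit vector $u=\sum_a\iota_au_a$ in the span of the samples is orthogonal to the dictionary. Accuracy gives $|\langle u,\varphi_s\rangle|\le\delta$ for all past samples.

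Round $a-1$ ended by presenting an orthonormal basis of $\iota_{a-1}S_{a-1}$, so $\|P_{S_{a-1}}u_{a-1}\|^2\le d\delta^2$. Moreover, $u_a$ is a combination of those $b_{a,i}$ whose chain atoms have been presented. Summing over these $i$,
$$\theta^2\|u_a\|^2\le2\sum_i\langle u,z_{a,i}\rangle^2+2\|P_{S_{a-1}}u_{a-1}\|^2\le6d\delta^2 .$$
Summing over $a$ gives $\theta^2\le6m\delta^2$, which is false. The dictionary is thus a basis.

A chain atom enlarges the span, so it is admitted and nothing is removed. A probe creates a single dependency, namely (8), so exactly one vector involved in it is dropped. ∎

#### Transcripts

A swap is described by its round, the position of the probe in its basis, and the removed atom. There are at most $m^2$ such descriptions. A *transcript* is a list of them.

We generate each random basis by orthonormalizing the projections of its own sequence of independent Gaussian vectors of $E$. The construction can then be run on the same Gaussian vectors with a prescribed transcript in place of the criterion's answers. The actual run agrees with the prescribed run of its own transcript. We may therefore take union bounds over transcripts, disregarding outcomes in which a prescribed swap is impossible.

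In a prescribed run, the spaces $V$ and the vectors $b_{k,i}$ do not depend on the probes. Given all the $b_{k,i}$, the kept probes come from independent uniform unit vectors of their respective spaces $V$.

#### Few old atoms can be exchanged

**Lemma 7.** *With probability at least $1-2/m^2$, the following holds for every $a$ and at every instant from round $a$ on. If $N$ swaps have occurred since the start of round $a$, and $P$ of them removed atoms of level at most $a$, then $P^2\le BN$.*

*Proof.* Fix $a$ and condition on the run before round $a$. Prescribe the next $N$ swaps, and call *deep* the $P\ge1$ of them that remove atoms of level at most $a$. Let
$$q=\lceil100N\log m/P\rceil\le101N\log m/P .$$
If $q>P/4$, then $P^2\le404N\log m\le BN$. Assume therefore that $q\le P/4$.

*Step 1: a triangular system.* Number all swaps chronologically, including those before round $a$. Swap $s$ occurs in round $k_s$. It keeps the probe $\iota_{k_s}g_s$, with $g_s$ in the current space $V_s$, and kills a vector $b_s$ of level $a_s$. We have $\langle g_s,b_r\rangle=0$ for $r<s$, and $\langle g_s,b_s\rangle\ne0$.

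Let $y_s\in\mathbb R^q$ be the coordinate vector $e_j$ if $s$ is the $j$-th deep swap counted from the end, for $j\le q$. Let $y_s=0$ otherwise. Going backwards from the last swap, define $\zeta_s\in\mathbb R^q$ by
$$\sum_{r\ge s,\ a_r\le k_s}\langle g_s,b_r\rangle\,\zeta_r=y_s . \tag{9}$$
Given the $b_{k,i}$, the vector $\zeta_s$ depends only on $g_s,g_{s+1},\dots$

*Step 2: Gram matrices.* Let $\Pi_s$ be the projection of $E$ onto the orthogonal complement of $b_1,\dots,b_{s-1}$. Put $n_s=\Pi_sb_s/\|\Pi_sb_s\|$, which lies in $V_s$. For the last $N$ swaps and for $a\le\ell\le h$, define
$$\Psi_s^\ell=\sum_{r\ge s,\ a_r\le\ell}b_r\zeta_r^\top,\qquad G_s^\ell=(\Psi_s^\ell)^\top\Pi_s\Psi_s^\ell,\qquad \Delta_s=\min_{a\le\ell\le h}\det G_s^\ell .$$
Since $\Pi_s=\Pi_{s+1}+n_sn_s^\top$ and $\Pi_{s+1}b_s=0$,
$$G_s^\ell=G_{s+1}^\ell+w_s^\ell(w_s^\ell)^\top,\qquad w_s^\ell=(\Psi_s^\ell)^\top n_s . \tag{10}$$
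Thus $\Delta_s\ge\Delta_{s+1}$.

Let $s$ be deep and $k=k_s$. Write $g_s=\gamma n_s+g'$ with $g'\perp n_s$, so that also $g'\perp b_s$. Equation (9) reads $\gamma w_s^k+(\Psi_{s+1}^k)^\top g'=y_s$. Because $s$ is deep, the term $b_s\zeta_s^\top$ occurs in every $\Psi_s^\ell$. Hence
$$w_s^\ell=\frac{y_s-(\Psi^k_{s+1})^\top g'}{\gamma}+c^\ell,\qquad c^\ell=(\Psi_{s+1}^\ell-\Psi_{s+1}^k)^\top n_s . \tag{11}$$

If $y_s=e_j$, all later $\zeta_r$ lie in the span of $e_1,\dots,e_{j-1}$. Then $w_s^\ell$ equals $e_j/\gamma$ modulo that span, with $|\gamma|\le1$. For each $\ell$, these $q$ vectors form a triangular matrix whose determinant has modulus at least $1$. So $\Delta_s\ge1$ once the last $q$ deep swaps have been processed.

*Step 3: growth.* For every other deep swap, $y_s=0$, and (11) is unchanged by rescaling $g_s$. We may take $g_s$ standard Gaussian in $V_s$. Conditionally on the later probes,
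$$w_s^\ell=(\xi+\gamma c^\ell)/\gamma,\qquad \gamma\sim\mathcal N(0,1),\quad \xi\sim\mathcal N(0,G_{s+1}^k),$$
where $\gamma$ and $\xi$ are independent and the $c^\ell$ are fixed. The covariance is $G^k_{s+1}$ because the range of $\Psi_{s+1}^k$ lies in $U_k$.

Call the swap *good* if $\gamma^2\le q$ and, for all $\ell$,
$$(\xi+\gamma c^\ell)^\top(G_{s+1}^\ell)^{-1}(\xi+\gamma c^\ell)\ge\frac q9\Big(\frac{\det G_{s+1}^k}{\det G_{s+1}^\ell}\Big)^{1/q}.$$
By the Gaussian tail bound and estimate (A1) of the Appendix, the conditional probability that it is not good is at most $(h+1)e^{-q/2}\le e^{-q/4}$.

For a good swap, put $x=\det G_{s+1}^\ell\ge\Delta_{s+1}$. Then (10) gives
$$\det G_s^\ell\ge x+\tfrac19\,x^{1-1/q}\Delta_{s+1}^{1/q}\ge\tfrac{10}9\Delta_{s+1}.$$
This holds for every $\ell$, so $\Delta_s\ge\frac{10}9\Delta_{s+1}$.

The probability that at least $P/4$ of these swaps are not good is at most $2^Pe^{-qP/16}\le m^{-5N}$. There are at most $m^{2N}$ transcripts of length $N$. Summing over them, over $N$ and over $a$ gives a total of at most $2/m^2$. Outside this event, at least $P-q-P/4\ge P/2$ swaps are good. At the first swap $s_0$ of the window we then have
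$$\Delta_{s_0}\ge(10/9)^{P/2}\ge e^{P/20}. \tag{12}$$

*Step 4: comparison with the dictionary.* Consider the actual run just after the $N$-th swap of the window. The chain atoms presented so far form a basis of the span of the samples. Define a linear map $f$ from this span to $\mathbb R^q$, sending the chain atom $z$ removed at swap $s$ to $\theta^{1-a_s}\zeta_s$, and every surviving chain atom to $0$.

By (8) and (9), $f(\iota_{k_s}g_s)=\theta^{-k_s}y_s$. So $f$ vanishes on the dictionary except at $q$ probes, where its norm is at most $\theta^{-h}\le e^{4L}$. By (1), a vector of norm at most $\sqrt2$ has dictionary coefficients at most $\sqrt2e^L$. Applying this to the removed atoms gives $\|\zeta_s\|\le\sqrt2\,q\,e^{5L}$.

Since $N,q\le m$, it follows that $\|\Psi_{s_0}^\ell\|\le e^{6L}$, and so $\Delta_{s_0}\le e^{12qL}$. Together with (12), this gives $P\le240\,qL$, hence $P^2\le24240\,LN\log m\le BN$. ∎

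Within a single round $a$, every swap removes an atom of level at most $a$. On the event of Lemma 7, each round therefore has at most $B$ swaps, and the whole run has at most $hB$. Applying the lemma again, for every $a$,
$$\#\{\text{swaps in rounds}\ge a\text{ that remove a level}\le a\}\le B\sqrt h . \tag{13}$$

#### A near dependency survives

**Lemma 8.** *With positive probability, $S_h$ contains a unit vector $v$ with $\|P_{T_1}v\|\ge m^{-h/10}$.*

*Proof.* Consider first the stream for (7), with a criterion that prunes greedily. Here $V\subset T_1$ throughout. Express the dependency (8) of a probe on the normalized atoms. Some atom of level $1$ has a coefficient of modulus at least $\theta/\sqrt m$. Every atom of level $4$ or more has one of modulus at most $\sqrt2\,\theta^3<\theta/\sqrt m$.

All swaps therefore remove atoms of level at most $3$. Lemma 7 with $a=1,2,3$ bounds their total number by $3B<d$. Hence $S_h$ is a nonzero subspace of $T_1$, and any unit vector of $S_h$ will do.

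Consider now the stream for (6). Prescribe a complete transcript with at most $hB$ swaps that satisfies (13). Let $W_a$ be the span of all killed vectors of level at most $a$, whenever they are killed, with $W_0=\{0\}$. Fix a unit vector $u_0\in T_1$, and let $u_a$ be its projection onto $W_a^\perp$.

Reveal the bases level by level. Those of levels below $a$ determine $T_a$, $u_{a-1}$ and the space
$$Z_a=U_a\cap W_{a-1}^\perp\subset T_a,$$
which contains $u_{a-1}$. The vector $u_a$ is the projection of $u_{a-1}$ onto $Z_a\cap W_a^\perp$. This last space is cut out of $T_a$ by the killed vectors counted in (13). Its dimension is thus at least $d-B\sqrt h\ge d/2$. Its conditional law is invariant under orthogonal maps of $Z_a$, because $(b_{a,i})_i$ is a uniform basis of $T_a$.

By estimate (A2) of the Appendix, the ratio $\beta_a=\|u_a\|^2/\|u_{a-1}\|^2$ satisfies $\mathbb E\,\beta_a^{-d/8}\le3^{d/8}$ conditionally on the lower levels. Markov's inequality gives
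$$\mathbb P\big(\|u_h\|^2\le m^{-h/5}\big)\le(3m^{-1/5})^{hd/8}\le m^{-10hB}.$$
There are at most $m^{3hB}$ such transcripts. By a union bound and Lemma 7, the actual run has $\|u_h\|>m^{-h/10}$ with positive probability. The unit vector $v=u_h/\|u_h\|$ lies in $S_h$, and $\langle v,u_0\rangle=\|u_h\|$. ∎

*Proof of Theorem 5.* Apply (8), with $k=h$, to the vector of Lemma 8. Its right side is a combination of atoms of the final dictionary, and has norm $\theta^h$. Some normalized atom of level $1$ has a coefficient of modulus at least $\theta\,m^{-h/10}/\sqrt m$. By (1),
$$\mu(\mathcal D_t)\le\theta^{h-1}m^{h/10+1/2}\le3^h\,\delta^{2h/5-1}<\delta^{h/4}=e^{-L},$$
where we used $m\le1/\delta$, $h\ge20$ and $\delta<3^{-10}$. This contradicts the standing assumption. ∎

## V. Connecting the feature space and the dual space

### A. Condition number

For at most $m$ unit-norm atoms, $1\le\lambda_{\max}(K)\le m$. By (2), $\mu^{-2}\le\operatorname{cond}(K)\le m^2\mu^{-2}$. Theorems 3 and 5 therefore give the following.

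**Theorem 9 (Condition number).** *Fix $A\ge1$ and let $\delta=m^{-A}$. Let $C(m)$ be the infimum of the condition numbers that a $\delta$-accurate criterion can guarantee on all streams of unit vectors in $\mathbb R^m$. Then*
$$\exp\big(\Omega(m^{2/5})\big)\le C(m)\le\exp\big(O(\sqrt{m\log m})\big).$$
*For criteria that prune greedily, the corresponding quantity is $\exp(m^{1/2+o(1)})$.*

In the same setting, batch selection achieves $m^{2A+2}$.

### B. Isometry property

After the best rescaling of the atoms, the map $\alpha\mapsto\Phi\alpha$ has isometry constant
$$\nu=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}$$
in the sense of [1]. Thus $1-\nu=2/(1+\operatorname{cond}K)$. Batch selection keeps $1-\nu$ above an inverse polynomial in $m/\delta$. By Theorem 9, no online criterion does, while the two-threshold criterion keeps it above $\exp(-m^{1/2+o(1)})$ in that regime.

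## VI. Final remarks

Accuracy and polynomial conditioning can always be combined in the batch setting, but no online criterion guarantees both. Pruning recovers part of the loss, by replacing the exponent $m\log(1/\delta)$ with its square root. This is sharp up to a factor $\sqrt{\log m}$ for greedy pruning. For arbitrary criteria we have not closed the gap between the exponents $2/5$ and $1/2$.

Theorem 5 is a worst-case statement with large, unoptimized constants. It uses the linear kernel on the sphere and a tolerance that shrinks with $m$. It does not address a fixed tolerance, a particular nonlinear kernel, or randomized criteria facing a stream fixed in advance.

## Appendix: Two probabilistic estimates

Let $Z\sim\mathcal N(c,M)$ in $\mathbb R^q$, with $M$ positive definite. For $t>0$, Gaussian integration gives
$$\mathbb E\,e^{-t\|Z\|^2/2}\le\det(I+tM)^{-1/2}\le(t^q\det M)^{-1/2}.$$
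Markov's inequality with $t=9(\det M)^{-1/q}$ yields
$$\mathbb P\Big(\|Z\|^2\le\tfrac q9(\det M)^{1/q}\Big)\le(e/9)^{q/2}\le e^{-q/2}. \tag{A1}$$

Next, let $d$ be a multiple of $8$. In a space of dimension $n\le d$, let $\beta$ be the squared norm of the projection of a fixed unit vector onto a uniformly random subspace of dimension $r\ge d/2$. Then $\beta$ has the law of $\chi_r^2/(\chi_r^2+\chi_{n-r}^2)$, with independent terms. It therefore stochastically dominates a $\mathrm{Beta}(d/4,d/4)$ variable, and
$$\mathbb E\,\beta^{-d/8}\le\prod_{j=1}^{d/8}\frac{d/2-j}{d/4-j}\le3^{d/8}. \tag{A2}$$
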